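# SHARP LIMITS OF GLOBAL CONVERGENCE FOR CONVEX COMBINATIONS OF THE RMIL AND HESTENES–STIEFEL METHODS

Claude

*Autonomous unpublished manuscript*

Hemici, Khelladi and Benterki combine the conjugate gradient parameters $\beta_k^{RMIL}$ and $\beta_k^{HS}$ convexly and protect the iteration by Powell's restart. We determine how far this protection can be relaxed when the weight of $\beta_k^{HS}$ is at most $\theta$. We assume a bounded level set, a Lipschitz gradient, strong Wolfe steps with curvature parameter $\sigma\le 1/2$, and a restart whenever descent fails. Without Powell's test, $\liminf\|g_k\|\le\gamma(\theta,\sigma)\limsup\|g_k\|$ for an explicit constant $\gamma$. Smooth nonconvex examples in two variables show that this constant is the best possible. It is positive for every $\theta>0$, and equals one exactly when $\theta\ge1/2$. We also find the largest constant in Powell's test that guarantees $\liminf\|g_k\|=0$. Finally, for every constant positive weight, the unrestarted method with exact line search fails on a smooth coercive function of three variables that has only one stationary point on each search ray.

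*Keywords:* hybrid conjugate gradient method, global convergence, restart, strong Wolfe conditions, counterexample

*Classification:* 65K05, 90C26, 90C30

## 1. INTRODUCTION

Conjugate gradient methods need only gradients and a few stored vectors, but on nonconvex functions their convergence often depends on safeguards. We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

with $f$ continuously differentiable, and the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{2}$$

where $g_k=\nabla f(x_k)$ and $\alpha_k>0$. With $y_k=g_{k+1}-g_k$, the parameters of Hestenes and Stiefel [9] and of Rivaie et al. [14] are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{RMIL}=\frac{g_{k+1}^Ty_k}{\|d_k\|^2}.$$

Hemici, Khelladi and Benterki [8] proposed the hybrid

$$\beta_k=(1-\theta_k)\beta_k^{RMIL}+\theta_k\beta_k^{HS},\qquad 0\le\theta_k\le1. \tag{3}$$

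They motivate a choice of $\theta_k$ by the Newton direction, but their convergence analysis does not use its formula. It relies on Powell's rule [12], which resets $d_{k+1}$ to $-g_{k+1}$ whenever

$$|g_{k+1}^Tg_k|\ge\nu\|g_{k+1}\|^2, \tag{4}$$

with $\nu=0.2$.

The closest earlier work concerns the endpoint $\theta_k=1$, which for exact steps is the Polak–Ribière–Polyak method. Powell [13] showed that it can cycle in three variables when each step is the first local minimizer, and in two variables when other local minimizers are allowed. Gilbert and Nocedal [7] proved convergence, under sufficient descent, when negative parameters are replaced by zero. Dai et al. [2] showed that this sign restriction cannot be relaxed. For the endpoint $\theta_k=0$, Z. Dai [4] pointed out an error in the analysis of [14] and proposed a truncated parameter. Related counterexamples are known for BFGS [1, 6, 11] and in vector optimization [10]. Worst-case rates on strongly convex functions are studied in [5].

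These results do not settle the intermediate weights. Powell's cycles require $\|d_k\|$ to grow, and a weight $\theta$ multiplies the limiting growth factor of each step by $\theta$. Every fixed cycle therefore stops working when $\theta$ is small. One might hope that a small enough weight makes the restart unnecessary.

The aim of this paper is to show that no constant positive weight does so, and to measure the loss exactly. For weights in $[0,\theta]$ and under the assumptions of section 2, we obtain three results.

* Without (4), the best constant in $\liminf\|g_k\|\le\gamma\limsup\|g_k\|$ is the number $\gamma(\theta,\sigma)$ defined by (8). As $\theta\to0$, it is asymptotic to $\theta^2$ if $\sigma=0$, and to $\sigma\theta/(1-\sigma)$ if $0<\sigma\le1/2$.
* For $\theta>0$, the test (4) guarantees $\liminf\|g_k\|=0$ if and only if $\nu$ is at most

$$\nu^*(\theta,\sigma)=\max\Big\{1,\ \min\Big\{\frac1\theta-1,\ 1+\frac{1-\sigma}{(1+\sigma)\theta}\Big\}\Big\}. \tag{5}$$

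* For every constant weight $\theta>0$, the unrestarted method can fail in three variables even when each step goes to the only stationary point on its ray, which is the global minimizer on that ray.

Section 2 describes the algorithm and proves the convergence statements. Section 3 constructs the examples and applies the results to the algorithm of [8]. Section 4 concludes.

## 2. THE HYBRID METHOD WITH BOUNDED WEIGHT AND THE CORRESPONDING ALGORITHM

Put $h_k=-g_k^Td_k$. The strong Wolfe conditions are

$$f(x_{k+1})\le f(x_k)-\rho\alpha_kh_k,\qquad |g_{k+1}^Td_k|\le\sigma h_k, \tag{6}$$

where we take $0<\rho<1$ and $0\le\sigma\le1/2$. The usual requirement $\rho<\sigma$ ensures that such steps exist, but the proofs do not use it. When $\sigma=0$ we also allow an *exact line search* in place of (6). By this we mean that $g_{k+1}^Td_k=0$ and that $f(x_{k+1})$ does not exceed the value at the first stationary point on the ray.

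For $0<\theta<1/2$ and $0<x<1$, let

$$U(x)=\frac{1-\sigma}{\theta(1+x)}+\sigma,\qquad V(x)=\frac x\theta\min\Big\{\frac{1+\sigma}{1+x},\frac{1-\sigma}{1-x}\Big\}-\sigma. \tag{7}$$

Both $\sqrt x\,U(x)$ and $V(x)/\sqrt x$ are strictly increasing, so $UV$ is strictly increasing where it is positive. Its limit at $0$ is nonpositive, and its limit at $1$ exceeds $1$. Hence there is a unique $\gamma=\gamma(\theta,\sigma)\in(0,1)$ such that

$$U(\gamma)V(\gamma)=1, \tag{8}$$

and $U(x)V(x)-1$ has the sign of $x-\gamma$. We set $\gamma(0,\sigma)=0$, and $\gamma(\theta,\sigma)=1$ for $\theta\ge1/2$.

For $\sigma=0$, equation (8) reads $\gamma=\theta^2(1+\gamma)^2$, so

$$\gamma(\theta,0)=\frac{1-\sqrt{1-4\theta^2}}{1+\sqrt{1-4\theta^2}},\qquad 0\le\theta\le\tfrac12 .$$

For fixed $\sigma>0$ and $\theta\to0$, we have $V(\gamma)=1/U(\gamma)\to0$, which gives $\gamma\sim\sigma\theta/(1-\sigma)$.

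### 2.1. Algorithm H(θ, ν)

The parameters are $\theta\in[0,1]$ and $\nu\in(0,\infty]$. The value $\nu=\infty$ switches (4) off.

**Begin algorithm**

**Step 0:** Choose $x_0$, and set $d_0=-g_0$, $k=0$. Stop if $g_0=0$.

**Step 1:** Find $\alpha_k$ by the line search and set $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

**Step 2:** Choose any $\theta_k\in[0,\theta]$ and compute $d_{k+1}$ from (2) and (3).

**Step 3:** If (4) holds, or if $g_{k+1}^Td_{k+1}\ge0$, restart with $d_{k+1}=-g_{k+1}$.

**Step 4:** Increase $k$ by one and return to Step 1.

**End algorithm.**

A *run* is an infinite sequence generated in this way. The results of this section remain valid if further restarts are made at arbitrary iterations. In the examples of section 3, no restart ever occurs.

### 2.2. Convergence analysis

We use the assumptions of [8].

(i) The level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded.

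(ii) The gradient is Lipschitz continuous, with constant $L$, on a neighborhood of $\mathcal L$.

Let $M=\max_{\mathcal L}\|\nabla f\|$ and $H_k=\|d_k\|/h_k$. A step satisfying (6) lowers $f$ by at least $\rho(1-\sigma)/(LH_k^2)$, and an exact step lowers it by at least $1/(2LH_k^2)$. This gives Zoutendijk's condition [15]:

$$\sum_kH_k^{-2}<\infty. \tag{9}$$

Define

$$e_k=\frac{g_{k+1}^Td_k}{h_k}\in[-\sigma,\sigma],\qquad r_k=\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2},\qquad \chi_k=\frac{d_k^Ty_k}{\|d_k\|^2}=\frac{1+e_k}{h_kH_k^2},$$

$$\vartheta_k=\theta_k+(1-\theta_k)\chi_k,\qquad \tau_k=\vartheta_k(1-r_k).$$

Then (3) says that $\beta_k=\vartheta_k\beta_k^{HS}$. Finally, let

$$m(\tau)=\frac{|\tau|}{1-\sigma|1-\tau|},$$

with $m(\tau)=\infty$ if the denominator is not positive. This function is nonincreasing for $\tau\le0$ and nondecreasing for $\tau\ge0$. It satisfies $m(\tau)\le1$ exactly on

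$$J=\Big[-\frac{1-\sigma}{1+\sigma},\ 1\Big].$$

The first lemma specializes an identity of Dai and Yuan [3].

**Lemma 2.1.** If $d_{k+1}$ is not a restart direction, then

$$h_{k+1}=\|g_{k+1}\|^2\,\frac{1+e_k(1-\tau_k)}{1+e_k}, \tag{10}$$

$$H_{k+1}^2=\Big(\frac{\tau_k}{1+e_k(1-\tau_k)}\Big)^2H_k^2+\frac2{h_{k+1}}-\frac{\|g_{k+1}\|^2}{h_{k+1}^2}\le m(\tau_k)^2H_k^2+\frac1{\|g_{k+1}\|^2}. \tag{11}$$

*Proof.* We have $\beta_kh_k=\tau_k\|g_{k+1}\|^2/(1+e_k)$ and $h_{k+1}=\|g_{k+1}\|^2-e_k\beta_kh_k$, which give (10). Squaring $d_{k+1}+g_{k+1}=\beta_kd_k$ and dividing by $h_{k+1}^2$ gives the equality in (11). The inequality follows from $|e_k|\le\sigma$ and $(\|g_{k+1}\|/h_{k+1}-1/\|g_{k+1}\|)^2\ge0$. □

**Lemma 2.2.** Assume (i) and (ii). If a run has $\liminf\|g_k\|>0$, then it has finitely many restarts, $\liminf\|d_k\|>0$, and $\chi_k\to0$.

*Proof.* By (9), $H_k\to\infty$, whereas a restart gives $H_k=1/\|g_k\|$. The components of $d_{k+1}$ and $-g_{k+1}$ orthogonal to $d_k$ agree, so

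$$\|d_{k+1}\|^2\ge\|g_{k+1}\|^2-\sigma^2H_k^{-2}.$$

Hence $\liminf\|d_k\|>0$, and $\chi_k=(1+e_k)/(H_k\|d_k\|)\to0$. □

The next inequality makes the factors in (11) telescope as long as the gradient norms vary by a ratio of at most $1/\gamma$.

**Lemma 2.3.** Let $0<\theta<1/2$ and $\gamma=\gamma(\theta,\sigma)$. There is $p\in(0,1]$ such that

$$m(\vartheta(1-r))\le R^p\quad\text{whenever}\quad 0\le\vartheta\le\theta,\quad |r|\le R,\quad \gamma\le R\le1/\gamma.$$

*Proof.* Since $\theta(1+\gamma)<1$, we have $U(\gamma)>1$. Define $p>0$ by $\gamma^p=1/U(\gamma)=V(\gamma)$. If $\theta(1+\gamma)\ge\gamma$, then $U(\gamma)\le1/\gamma$. Otherwise $\gamma/\theta>1+\gamma$, and $\sigma\le1/2$ gives

$$V(\gamma)\ge\min\{1,\ (1-\sigma)(1+2\gamma)-\sigma\}\ge\gamma .$$

In both cases $p\le1$.

By the monotonicity properties of $m$, it suffices to bound $m_\pm(R)=m(\theta(1\pm R))$. Wherever $m$ is finite and nonzero,

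$$\frac1{m(\tau)}=\begin{cases}(1-\sigma)/\tau+\sigma,&0<\tau\le1,\\ (1+\sigma)/\tau-\sigma,&\tau\ge1,\\ (1-\sigma)/|\tau|-\sigma,&\tau<0.\end{cases}$$

Comparing with (7), and using $m\le1$ on $[0,1]$, we obtain

$$m_+(\gamma)=\gamma^p,\qquad m_\pm(1/\gamma)\le\gamma^{-p}.$$

First let $\gamma\le R\le1$. Then $m_-(R)\le m_+(R)$, and $m_+(R)$ is a constant multiple of $(1+R)/(1+cR)$, where $c=\sigma\theta/(1-\sigma+\sigma\theta)<1$. The second derivative of $\log m_+$ with respect to $\log R$ is

$$\frac R{(1+R)^2}-\frac{cR}{(1+cR)^2}\ge0 .$$

The bound $m_+(R)\le R^p$ holds at $R=\gamma$ and at $R=1$, so it holds between them.

Now let $1\le R\le1/\gamma$. If $R\le1/\theta-1$, then $m_+(R)\le1\le R^p$. On the remaining interval, if there is one,

$$\log m_+(R)=\log\big(\theta(1+R)\big)-\log\big(1+\sigma-\sigma\theta(1+R)\big)$$

is convex in $\log R$, and the bound again holds at both ends. Finally,

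$$\frac{m_-(R)}R=\frac{\theta(1-1/R)}{1-\sigma-\sigma\theta(R-1)}$$

is increasing on $[1,1/\gamma]$. Therefore $m_-(R)\le R\gamma^{1-p}\le R^p$. □

**Theorem 2.4.** Assume (i) and (ii). Every run of H$(\theta,\nu)$, including the case $\nu=\infty$, satisfies

$$\liminf_{k\to\infty}\|g_k\|\le\gamma(\theta,\sigma)\limsup_{k\to\infty}\|g_k\|\le\gamma(\theta,\sigma)M. \tag{12}$$

The same holds for weights in $[0,1]$ with $\limsup\theta_k\le\theta$. In particular, $\theta_k\to0$ implies $\liminf\|g_k\|=0$.

*Proof.* Only $\theta<1/2$ needs proof. If (12) fails, choose $x$ with

$$\gamma(\theta,\sigma)<x<\frac{\liminf\|g_k\|}{\limsup\|g_k\|}.$$

For $\theta'\in(\theta,1/2)$ close enough to $\theta$, the product $U(x)V(x)$ formed with $\theta'$ exceeds $1$. Thus $\gamma(\theta',\sigma)<x$.

Put $R_k=\|g_k\|/\|g_{k+1}\|$, so that $|r_k|\le R_k$. For large $k$ we have $x\le R_k\le1/x$. By Lemma 2.2, there is also no restart and $\vartheta_k\le\theta'$. Lemma 2.3, applied to $\theta'$, and (11) yield

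$$\|g_{k+1}\|^{2p}H_{k+1}^2\le\|g_k\|^{2p}H_k^2+\|g_{k+1}\|^{2p-2}.$$

Hence $H_k^2=O(k)$, which contradicts (9). □

**Theorem 2.5.** Assume (i) and (ii), and let $\theta>0$ and $\nu\le\nu^*(\theta,\sigma)$. Then every run of H$(\theta,\nu)$ satisfies $\liminf\|g_k\|=0$.

*Proof.* Suppose not. By Lemma 2.2, for large $k$ there is no restart, so $|r_k|<\nu^*$.

Assume first that $\nu^*>1$. By (5), $\theta_k(1-r_k)\in J$, so $\tau_k$ is within $O(\chi_k)$ of $J$. On $J$ we have $1-\sigma|1-\tau|\ge1/3$. Since $\chi_k\to0$, equation (10) bounds $h_k$ away from zero, and therefore $\chi_k=O(H_k^{-2})$. The function $m$ is Lipschitz near $J$, so $m(\tau_k)^2\le1+O(H_k^{-2})$. Now (11) gives $H_{k+1}^2\le H_k^2+O(1)$, contradicting (9).

For $\nu^*=1$ we follow the idea of Gilbert and Nocedal [7]. Here $0\le\tau_k\le2+o(1)$, so (10) again bounds $h_k$ away from zero. Hence $\|d_k\|\to\infty$ and, by (ii), there is a constant $C$ with

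$$0\le\beta_k\le C\|x_{k+1}-x_k\|$$

for large $k$. Since $d_{k+1}+g_{k+1}$ is a nonnegative multiple of $d_k$, the angle between $d_k$ and $d_{k+1}$ tends to zero.

Let $D$ be the diameter of $\mathcal L$ and fix an integer $N\ge4CD$. For large $k$, the $N$ steps starting at $x_k$ make angles at most $\pi/3$ with $d_k$, so their total length is at most $2D$. The arithmetic-geometric mean inequality gives

$$\beta_k\cdots\beta_{k+N-1}\le(2CD/N)^N\le\tfrac12 .$$

As $\beta_j$ and $g_j$ are bounded, $\|d_{k+N}\|\le\frac12\|d_k\|+O(1)$. This contradicts $\|d_k\|\to\infty$. □

## 3. EXAMPLES AND SHARPNESS OF THE BOUNDS

The examples come in two parts. The first shows that neither theorem above can be improved. The second shows that failure does not depend on an unfavorable choice among admissible steps. As in Powell [13], the iterates approach a segment while the gradients become orthogonal to it. All the functions are $C^\infty$ and coercive, so they satisfy (i) and (ii).

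### 3.1. Sharp examples in two variables

We prescribe a run and then interpolate it, an approach also used in [6, 10, 11].

**Lemma 3.1.** Let $0<\theta\le1$. Let $(a_k)$ and $(e_k)$, $k\ge1$, be real sequences with a common period, with $a_k\ne0$ and $|e_k|\le\sigma$. Put

$$\bar\tau_k=\theta\Big(1-\frac{a_k}{a_{k+1}}\Big),\qquad \bar m_k=\frac{\bar\tau_k}{1+e_k(1-\bar\tau_k)}.$$

Suppose that all the denominators $1+e_k(1-\bar\tau_k)$ are positive, that some $\bar\tau_k$ is negative, and that the product of the $|\bar m_k|$ over a period exceeds $1$.

Then for every $\eta>0$ there are a coercive $f\in C^\infty(\mathbb R^2)$ and a run without restarts, with $\theta_k\equiv\theta$, such that:

(a) the $\alpha_k$ are bounded and satisfy (6) for every $\rho\in(0,1)$;

(b) $\|g_k\|-|a_k|\to0$, $r_0=0$, and $|r_k-a_k/a_{k+1}|\le\eta$ for $k\ge1$;

(c) $\sup_{\mathbb R^2}\|\nabla f\|\le\max_k|a_k|+\eta$.

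*Proof.* **Gradients and directions.** Take a small $\delta>0$ and put $g_0=(-\delta,0)$, $e_0=0$ and $n_0=(0,1)$. Define recursively

$$g_{k+1}=a_{k+1}n_k+\frac{e_kh_k}{\|d_k\|^2}\,d_k, \tag{13}$$

with the directions given by (2) and (3). For $k\ge1$, $n_k$ is a unit normal to $d_k$ with $n_k^Tn_{k-1}\ge0$. Thus $g_{k+1}^Td_k=e_kh_k$. The first step gives $d_1=(a_1^2/\delta,-a_1)$, $h_1=a_1^2$ and $H_0,H_1\ge1/\delta$.

Fix $c>0$ such that $2c$ is smaller than $a_1^2$ and than all the numbers $a_{k+1}^2(1+e_k(1-\bar\tau_k))/(1+e_k)$. Suppose that $h_k\ge c$ and $H_{k-1},H_k\ge K$, with $K$ large. Since $n_{k-1}^Td_k=-a_k$ and $\|d_k\|\ge cK$, we have $n_k-n_{k-1}=O(1/K)$. Also $\chi_k=O(K^{-2})$. From (13), (10) and (11) we obtain, in this order,

$$r_k=\frac{a_k}{a_{k+1}}+O(1/K),\quad \tau_k=\bar\tau_k+O(1/K),\quad h_{k+1}\ge c,\quad \frac{H_{k+1}}{H_k}=|\bar m_k|+O(1/K). \tag{14}$$

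Here and below, the constants do not depend on $k$ or $\delta$.

Choose $\kappa\in(0,1)$ such that the product of the $\kappa|\bar m_k|$ over a period still exceeds $1$. Fix $K$ so large that (14) gives $H_{k+1}\ge\kappa|\bar m_k|H_k$. There are $c_1,q\in(0,1)$ with $\prod_{j=1}^{k-1}\kappa|\bar m_j|\ge c_1q^{-k}$ for all $k\ge1$. For $\delta\le c_1/K$, induction now yields

$$h_k\ge c,\qquad H_k\ge c_1\delta^{-1}q^{-k}\qquad(k\ge1).$$

In particular, all the directions are descent directions, and the normals $n_k$ converge geometrically. Rotate the plane so that their limit is $(0,1)$. With $a_0=0$, we then have

$$g_k=(0,a_k)+O(\delta q^k),\qquad \frac{d_k}{\|d_k\|}=(\varepsilon_k,0)+O(\delta q^k). \tag{15}$$

For small $\delta$, the signs satisfy $\varepsilon_0=\varepsilon_1=1$ and $\varepsilon_{k+1}=\varepsilon_k\operatorname{sign}\bar\tau_k$ for $k\ge1$. Property (b) follows from (14) and (15).

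**Points and values.** After doubling the period, $(\varepsilon_k)_{k\ge1}$ is periodic and takes both signs. We can therefore choose a periodic sequence $(T_k)$, with distinct values within a period, such that $\operatorname{sign}(T_{k+1}-T_k)=\varepsilon_k$. Let $t_0=\min T_k-1$ and $t_k=T_k+c_2/k$ for $k\ge1$. Here $c_2>0$ is less than a quarter of the least gap between the distinct values $T_k$.

Define $x_k=(t_k,z_k)$ by $x_{k+1}=x_k+\alpha_kd_k$. The first coordinates determine positive, bounded $\alpha_k$. By (15), $z_{k+1}-z_k=O(\delta q^k)$, so a suitable $z_0$ gives $z_k=O(\delta q^k)$. Since $\alpha_kh_k=\|x_{k+1}-x_k\|/H_k$, we may put

$$f_k=\sum_{j\ge k}\alpha_jh_j=O(\delta q^k).$$

These values satisfy the first inequality in (6) for every $\rho<1$.

**Interpolation.** Choose a smooth compactly supported $G$ with $|G|\le\max|a_k|$, equal to $a_k$ near $[T_k,T_k+c_2]$ and to zero near $t_0$. Let

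$$F(t,z)=G(t)S(z)+E(t,z).$$

Here $S$ is smooth, $S(z)=z$ near zero, $|S'|\le1$, and $\sup|S|\sup|G'|\le\eta/3$. The function $E$ is smooth and coercive, vanishes on a large ball containing the points $x_k$, and satisfies $\|\nabla E\|\le\eta/3$. These choices are independent of $\delta$. For small $\delta$, both $f_k-F(x_k)$ and $g_k-\nabla F(x_k)$ are $O(\delta q^k)$.

The balls with centers $x_k$ and radii $\varrho_k=c_3(k+1)^{-2}$ are disjoint for a small constant $c_3$. Let $\omega$ be smooth, supported in the unit ball, and equal to one near zero. Set

$$f(x)=F(x)+\sum_{k\ge0}\omega\Big(\frac{x-x_k}{\varrho_k}\Big)\Big[f_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big].$$

For every $j$, the $k$th term has $C^j$ norm $O(\delta q^k(k+1)^{2j})$. Hence $f$ is smooth and coercive, with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. The gradient of the sum is $O(\delta)$, which gives (c) for small $\delta$. □

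**Theorem 3.2.** Let $0<\theta\le1$ and $0\le\sigma\le1/2$. In each of the following cases there are a coercive $f\in C^\infty(\mathbb R^2)$ and a run of H$(\theta,\nu)$ with the stated property. The run has $\theta_k\equiv\theta$, no restarts, and bounded stepsizes that satisfy (6) for every $\rho\in(0,1)$.

(a) If $\nu=\infty$ and $0<\gamma'<\gamma(\theta,\sigma)$, then $\liminf\|g_k\|>\gamma'\sup_{\mathbb R^2}\|\nabla f\|$.

(b) If $\nu>\nu^*(\theta,\sigma)$, then $\inf\|g_k\|>0$.

*Proof.* Say that a step *flips* if $a_ka_{k+1}<0$. We describe a block of steps by the moduli $|a_k|$, the flips and the numbers $e_k$. Two copies of the block form a period for Lemma 3.1.

(a) Fix $x\in(\gamma',\gamma(\theta,\sigma))$. We first find a pair of steps with moduli $x\to1\to x$ whose factors $|\bar m|$ have product $\Lambda>1$.

If $\theta\ge1/2$, let both steps flip, with $e=0$. Then $\Lambda=\theta^2(1+x)^2/x>1$.

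If $\theta<1/2$, let the first step flip, with $e=-\sigma$. Its factor is $1/U(x)$. For the second step, consider a flip with $e=\sigma$, or no flip with $e=-\sigma$. The two corresponding values of

$$\frac{1+e(1-\bar\tau)}{|\bar\tau|} \tag{16}$$

have minimum $V(x)<1/U(x)$. Take the minimizing choice. If $V(x)\le0$, move $e$ toward zero, where (16) is positive, until (16) lies in $(0,1/U(x))$. Again $\Lambda>1$.

The block consists of $N$ such pairs, followed by one pair with no flips and $e=0$. Both factors of this last pair are nonzero, and its second step has $\bar\tau<0$. Lemma 3.1 applies for large $N$. It gives $\liminf\|g_k\|=x$ and $\sup\|\nabla f\|\le1+\eta$, which proves (a) for small $\eta$.

(b) Choose $R\in(\nu^*,\nu)$. Then $R>1$, and

$$\theta(1+R)>1\qquad\text{or}\qquad\theta(R-1)>\frac{1-\sigma}{1+\sigma}.$$

So there is a step that divides $|a_k|$ by $R$ and has $|\bar m|=\Lambda>1$. In the first case, use a flip and $e=0$. In the second, use no flip and $e=-\sigma$, moving $e$ toward zero if necessary so that (16) lies in $(0,1)$.

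The block consists of $N$ such steps and two more, both with $e=0$. The first divides the modulus by $R$ without a flip, so its $\bar\tau$ is negative. The second multiplies the modulus by $R^{N+1}$ and flips. The product of the factors is at least $\Lambda^N\theta^2(R-1)$, which exceeds $1$ for large $N$. Apply Lemma 3.1 with $\eta<\nu-R$. Then $|r_k|<\nu$ for all $k$, so (4) never holds. □

### 3.2. An example with one stationary point on every search ray

**Theorem 3.3.** For every $\theta\in(0,1]$ there are a coercive $f\in C^\infty(\mathbb R^3)$ and a starting point such that the method (2), (3), with $\theta_k\equiv\theta$, exact line search and no restarts, has the following properties.

(a) For every $k$, the function $\alpha\mapsto f(x_k+\alpha d_k)$ has exactly one stationary point on $[0,\infty)$, and this point is its global minimizer there.

(b) The iterates approach a cycle of four points, and $\liminf\|g_k\|>\frac14\theta^2\limsup\|g_k\|>0$.

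*Proof.* Write $x=(t,z)\in\mathbb R\times\mathbb R^2$. Near the cycle, $f$ will equal $G(t)^Tz$. We construct a limiting orbit, then $G$, then an exact orbit, and finally the whole function.

**1. The limiting orbit.** Let

$$b=\frac5{\theta^2},\qquad A=(1,1),\qquad B=(1,b),\qquad \mu=\frac{\theta(b-1)}{1+b^2},\qquad W=A-\mu B.$$

Since $0<\mu<1/b$, both coordinates of $W$ are positive. For a linear reflection $Q$ of the plane, define $\lambda=\lambda(Q)$ by

$$\frac1\lambda=\frac{\mu\theta}2B^T(B-QA)\ge\frac{\theta^2(b-1)}2\Big(1-\frac{\sqrt2}{\|B\|}\Big)\ge2\Big(1-\frac{\sqrt2}5\Big)>\frac75 .$$

Take a small $\eta>0$ and put $s=1-\eta$. Define

$$(t_0,G_0,D_0)=(-1,QA,\lambda),\qquad (t_1,G_1,D_1)=(s,B,1/\mu),$$

$$(t_{k+2},G_{k+2},D_{k+2})=(-t_k,\,QG_k,\,-D_k/\lambda).$$

Then $D_k$ has the sign of $t_{k+1}-t_k$, and the definitions of $\mu$ and $\lambda$ give

$$\frac{D_{k+1}}{D_k}=\theta\,\frac{G_{k+1}^T(G_{k+1}-G_k)}{\|G_k\|^2}. \tag{17}$$

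With $c(t)=\mu(t-s)B+(1-t)A$, define affine maps $\ell_k:\mathbb R\to\mathbb R^2$ by

$$\ell_0(t)=\frac{c(t)+\lambda Qc(-t)}{1-\lambda^2},\qquad \ell_1(t)=\ell_0(t)-\mu(t-s)B,\qquad \ell_{k+2}(t)=\lambda Q\ell_k(-t).$$

Since $\ell_0-\ell_2=c$, we have $\ell_2(t)=\ell_1(t)-(1-t)A$. By symmetry, for all $k$,

$$\ell_{k+1}(t)=\ell_k(t)-(t-t_{k+1})\frac{G_{k+1}}{D_{k+1}}. \tag{18}$$

We now choose $Q$. For $\xi$ in a neighborhood of $[0,1]$, put

$$w(\xi)=\frac b{1+(b-1)\xi},\qquad \psi(\xi)=\mu\int_\xi^1(1-y)\big(1+w(y)^2\big)\,dy .$$

We require

$$B^T\ell_1(s)-A^T\ell_1(1)=\eta\psi(0). \tag{19}$$

At $\eta=0$ we have $\ell_1(1)=2\lambda QW/(1-\lambda^2)$. The left side of (19) is then a positive multiple of the second coordinate of $QW$. It changes sign as $Q$ passes through the reflection $Q_0$ with $Q_0W=(\|W\|,0)$. By the intermediate value theorem, (19) has solutions $Q=Q_\eta$ for small $\eta$, with $Q_\eta\to Q_0$. With this choice, $\ell_1(1)\to(Z,0)$ for some $Z>0$.

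The determinant $\Delta(t)=\det(\ell_0(t),\ell_2(t))$ is an even polynomial of degree at most two. As $\eta\to0$,

$$\Delta(0)\to\frac{\lambda(Q_0)}{1-\lambda(Q_0)^2}\det(W,Q_0W)<0,\qquad \frac{\Delta(s)}\eta=-\det(\ell_1(s),A)\to-Z<0 .$$

Since $\Delta$ is affine in $t^2$, for small $\eta$ we have

$$\Delta(t)<0\qquad(-s\le t\le s). \tag{20}$$

**2. The function $G$.** We seek a smooth $G$ with $G(t_k)=G_k$ and $G(-t)=QG(t)$. Each profile $\varphi_k=G^T\ell_k$ should have its only stationary point, along the corresponding ray, at $t_{k+1}$.

Near $[s,1]$, write $t=s+\eta\xi$. Let the second coordinate of $G(t)$ be $w(\xi)$, and determine the first from

$$G(t)^T\ell_1(t)=A^T\ell_1(1)+\eta\psi(\xi).$$

Then $G(1)=A$, and $G(s)=B$ by (19). As $\eta\to0$, $G$ tends to $(1,w)$ in $C^2[0,1]$ as a function of $\xi$. Direct differentiation gives

$$\frac d{d\xi}\big[\xi(1+bw)\big]=-\frac d{d\xi}\big[(1-\xi)(1+w)\big]=1+w^2 .$$

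We have $\varphi_0=\varphi_1+\eta\mu\xi\,G^TB$ and $\varphi_2=\varphi_1-\eta(1-\xi)G^TA$. Their derivatives with respect to $t$ therefore satisfy

$$\varphi_1'=-\mu(1-\xi)(1+w^2),\qquad \varphi_0'\to\mu\xi(1+w^2),\qquad \varphi_2'\to\big(1-\mu(1-\xi)\big)(1+w^2),$$

with convergence in $C^1[0,1]$ in the variable $\xi$. Moreover, $\varphi_0'(s)=\psi'(0)+\mu\|B\|^2=0$ exactly. For small $\eta$ it follows that:

* $\varphi_0''(s)>0$, and $\varphi_0'>0$ on $(s,1]$;
* $\varphi_1'<0$ on $[s,1)$, $\varphi_1'(1)=0$, and $\varphi_1''(1)>0$;
* $\varphi_2'>0$ on $[s,1]$.

Near $[-1,-s]$, set $G(t)=QG(-t)$. There $\varphi_0(t)=\varphi_2(-t)/\lambda$ has negative derivative. Also $\varphi_0(-s)\to Z/\lambda(Q_0)>Z$, while $\varphi_0(s)\to Z$. Fix $\eta$ so small that all the preceding statements hold and $\varphi_0(-s)>\varphi_0(s)$.

We can now extend $\varphi_0$ smoothly across $[-s,s]$, keeping its values near both ends, with $\varphi_0'<0$ on $[-s,s)$. On this interval define $G$ by

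$$G(t)^T\ell_0(t)=\varphi_0(t),\qquad G(t)^T\ell_2(t)=\lambda\varphi_0(-t).$$

By (20), the solution is unique and smooth. Uniqueness shows that it agrees with the earlier definitions near $\pm s$ and satisfies $G(-t)=QG(t)$. Consequently $\varphi_{k+2}(t)=\lambda\varphi_k(-t)$.

For a small $\kappa\in(0,1/3)$, we have obtained the following property.

**(P)** On $[-1-3\kappa,1+3\kappa]$, the only stationary point of $\varphi_0$ is a nondegenerate minimum at $s$. On $[s-\kappa,1+3\kappa]$, the only stationary point of $\varphi_1$ is a nondegenerate minimum at $1$. The reflected statements hold for $\varphi_2$ and $\varphi_3$.

This property persists under small $C^2$ perturbations, with slightly displaced minimizers. Extend $G$ from $[-1-3\kappa,1+3\kappa]$ to a smooth function supported in $(-2,2)$.

**3. An exact orbit.** Consider $F(t,z)=G(t)^Tz$. Represent a point and a direction by a state $X=(t,\zeta,v,\delta)\in\mathbb R^6$, through

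$$x=(t,\delta\zeta),\qquad d=(1/\delta,v).$$

At the point of the search line with first coordinate $t'$, the value of $F$ is $\delta\,G(t')^T(\zeta+(t'-t)v)$.

Let $X_k^*=(t_k,D_k\ell_k(t_k),D_k\ell_k',0)$, a sequence of period four. Near $X_k^*$, property (P) and the implicit function theorem give a stationary point $t^+$ close to $t_{k+1}$, depending smoothly on $(t,\zeta,v)$. Put $\hat\zeta=\zeta+(t^+-t)v$ and

$$g=(\delta G'(t)^T\zeta,\ G(t)),\qquad g^+=(\delta G'(t^+)^T\hat\zeta,\ G(t^+)),$$

$$\beta=(g^+)^T(g^+-g)\Big(\frac\theta{\|g\|^2}+\frac{(1-\theta)\delta^2}{1+\delta^2\|v\|^2}\Big),\qquad \hat\beta=\beta-\delta^2G'(t^+)^T\hat\zeta .$$

The new point and the direction $-g^++\beta d$ have the state

$$\big(t^+,\ \hat\beta\hat\zeta,\ \beta v-G(t^+),\ \delta/\hat\beta\big). \tag{21}$$

This is a step of (2), (3) whenever $\delta\ne0$ and $g^Td=-\|g\|^2$. The latter identity holds automatically after one application of (21).

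The map (21) is smooth also at $\delta=0$. By (17) and (18), it sends $X_k^*$ to $X_{k+1}^*$. Four consecutive steps thus define a smooth map $\Phi$ with fixed point $X_0^*$, which we translate to the origin. Write $\Phi(X)=TX+N(X)$, where $T=D\Phi(0)$. The last coordinate of $TX$ is $\lambda^2\delta$.

We use the standard Lyapunov–Perron construction. Let $\Pi$ be the spectral projection of $T$ for the eigenvalues of modulus less than one, and let $\Pi'=I-\Pi$. The coordinate $\delta$ is a left eigenvector with eigenvalue $\lambda^2<1$, so the range of $\Pi$ contains a vector $Y$ with positive last coordinate. Choose $q<1$ larger than the spectral radius of $T\Pi$. After scaling $Y$ down, the equations

$$Y_j=T^jY+\sum_{0\le i<j}T^{j-1-i}\Pi N(Y_i)-\sum_{i\ge j}T^{j-1-i}\Pi'N(Y_i)\qquad(j\ge0)$$

define a contraction on a ball of radius $O(\|Y\|)$ for the norm $\sup_jq^{-j}\|Y_j\|$. Negative powers of $T$ are taken on the range of $\Pi'$, where they grow at most polynomially. The solution satisfies

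$$Y_{j+1}=\Phi(Y_j),\qquad \|Y_j\|\le C\|Y\|q^j,\qquad Y_0=Y+O(\|Y\|^2).$$

We have therefore found an orbit $(X_k)$ of (21) with $\delta_0>0$, as close to $(X_k^*)$ as we wish, and with $X_k-X_k^*\to0$. Each $\delta_k$ has the sign of $D_k$, so the stepsizes are positive. Along the $k$th line, $F$ is a positive multiple of a small $C^2$ perturbation of $\varphi_{k\bmod4}$. Thus (P) holds along all these lines.

**4. Coercivity and the starting point.** Let $(x_k,d_k)$ be this orbit and put $u=d_0/\|d_0\|$. The first parameter $\beta$ is positive, so $d_1+g_1=\Gamma u$ for some $\Gamma>0$. Choose a smooth coercive function $E$ on $\mathbb R$ such that:

* $E=0$ on $[-1-\kappa,1+\kappa]$, and $yE'(y)>0$ outside this interval;
* $|E'(y)|\ge1$ for $1+2\kappa\le|y|\le3$;
* $E'(-4)=-\|g_1\|^2/\Gamma$.

Let $K\ge0$ be smooth and convex on $\mathbb R^2$, zero on the unit ball, and of quadratic growth. Define

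$$f(x)=G(t)^Tz+E(u^Tx)+K(z).$$

This function is smooth. It is coercive because $G$ is bounded and $(u^Tx,z)$ is a linear coordinate system.

On all the search lines, for $|t|\le5$, both $z$ and $u^Tx-t$ are $O(\delta_0)$, together with their derivatives in $t$. In particular, $f=F$ near all the segments $[x_k,x_{k+1}]$.

Follow a ray beyond $x_{k+1}$. The terms $E$ and $K$ are nondecreasing along it. While $|t|\le1+3\kappa$, the derivative of $F$ along the ray is positive by (P). For $1+3\kappa\le|t|\le2$, the term $E$ increases at rate at least $1/2$ per unit of $|t|$, while the derivative of $F$ is $O(\delta_0)$. For $|t|\ge2$, $F$ vanishes and the term $E$ has positive derivative. This proves (a) for these rays.

The same argument applies backward along the first line, since (P) covers the whole interval for $\varphi_0$. So $f$ has negative derivative along that line up to $x_1$. Replace $x_0$ by the point of the line at which $u^Tx=-4$. There $g_0=-\|g_1\|^2u/\Gamma$, and the steepest descent ray has $x_1$ as its only stationary point. Both parameters in (3) equal $\|g_1\|^2/\|g_0\|^2$ at this step. The next direction is therefore $-g_1+\Gamma u=d_1$, and the method follows the orbit from then on.

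Finally, $\|g_{2j}\|\to\sqrt2$ and $\|g_{2j+1}\|\to\sqrt{1+b^2}$. The ratio of these limits is at least $\theta^2/\sqrt{13}>\theta^2/4$, which proves (b). □

### 3.3. Commentaries

Table 1 lists some values of the two sharp constants, rounded from (8) and (5).

| $\theta$ | $\gamma(\theta,0)$ | $\gamma(\theta,0.1)$ | $\gamma(\theta,0.4)$ | $\nu^*(\theta,0.1)$ | $\nu^*(\theta,0.4)$ |
|---|---|---|---|---|---|
| 0.1 | 0.010 | 0.023 | 0.087 | 9 | 5.29 |
| 0.25 | 0.072 | 0.099 | 0.258 | 3 | 2.71 |
| 0.4 | 0.250 | 0.310 | 0.458 | 1.5 | 1.5 |
| ≥ 0.5 | 1 | 1 | 1 | 1 | 1 |

**Tab. 1.** The sharp gradient ratio and the largest safe restart constant.

The results also resolve two discrepancies in [8]. First, the analysis there uses (4) with $\nu=0.2$, whereas Step 8 of the algorithm prints the test without the square, as $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|$. Second, solving the Newton equation [8, (12)] gives

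$$\theta_k^N=1-\frac{\alpha_ke_k}{(1+e_k)(1-\chi_k)\beta_k^{HS}}, \tag{22}$$

whereas the printed formula [8, (14)] equals $-\theta_k^N$. Either value is then projected onto $[0,1]$. If the denominator vanishes, the two parameters in (3) coincide and the weight is irrelevant. We read the unit step assigned after a restart in [8] as a trial value for the line search.

**Corollary 3.4.** Assume (i) and (ii). Consider runs with $\alpha_k\in(0,1]$ satisfying (6), where $0<\rho<\sigma<1/2$, and with an additional restart whenever descent fails. Of the four combinations of weight and test, exactly three guarantee $\liminf\|g_k\|=0$. The exception is the weight $\theta_k^N$ with the unsquared test.

*Proof.* Theorem 2.5 covers both weights with the squared test, since $0.2<1=\nu^*(1,\sigma)$.

Consider the weight $-\theta_k^N$, and suppose that $\liminf\|g_k\|>0$. Lemma 2.2 applies. For large $k$, a positive weight forces

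$$|\beta_k|\le|\beta_k^{HS}|\le\frac\sigma{(1-\sigma)(1-\chi_k)},$$

and the right side tends to $\sigma/(1-\sigma)<1$. A zero weight gives $\|\beta_kd_k\|\le2M^2/\|d_k\|=O(1)$. Thus $d_k$ and $\beta_k$ are bounded, and (9) gives $h_k\to0$. This contradicts $h_{k+1}=\|g_{k+1}\|^2-e_k\beta_kh_k$.

For the remaining combination, take the run of Theorem 3.2(a) with $\theta=1$ and curvature parameter zero. All $e_k$ vanish, so (22) gives weight one. Replacing $f(x)$ by $cf(Kx)/K$, with constants $c,K>0$, multiplies gradients and directions by $c$ and divides the stepsizes by $cK$. Choose $c$ so that all $\|g_k\|<0.2$, and then $K$ so that all $\alpha_k\le1$. By the Cauchy–Schwarz inequality, the unsquared test never holds. □

The examples have a small initial gradient, so Theorem 3.2(a) concerns $\liminf\|g_k\|$ and not the smallest gradient norm in the run. They are also nonconvex, and do not indicate failure on the convex image restoration problem in [8].

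## 4. CONCLUSION

Under assumptions (i) and (ii), with descent enforced and strong Wolfe steps with $\sigma\le1/2$, we have determined how far the restart in the RMIL–HS hybrid can be relaxed. For weights at most $\theta$, Powell's constant can be raised from $0.2$ to $\nu^*(\theta,\sigma)$ and no further. If the test is removed, the best remaining guarantee is $\liminf\|g_k\|\le\gamma(\theta,\sigma)M$. Weights tending to zero preserve global convergence, while no constant positive weight does.

Failure persists in three variables when each search ray has a single stationary point. For such runs, Theorems 2.4 and 3.3 place the worst ratio $\liminf\|g_k\|/\limsup\|g_k\|$ between $\theta^2/4$ and $\gamma(\theta,0)\le4\theta^2$. We have not determined its exact value in this narrower class.
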